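\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\lv}{\operatorname{lv}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{How small can a random polynomial be on $[-1,1]$?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The almost sure lower envelope of the maximum of a random polynomial on $[-1,1]$ is found up to a factor $1+o(1)$, for i.i.d.\ centered coefficients with finite positive variance. The normalization is elementary. The constant is expressed through Shannon's entropy power of bounded band-limited signals, a limit for which no closed form is known. The proof rests on a two-term small deviation estimate for the Laplace transform of white noise. We also obtain two terms for the logarithm of the proportion of $\pm1$ polynomials of odd degree that are bounded by $1$ on $[0,1]$.
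\end{abstract}

\section{Introduction}
Let $X_0,X_1,\dots$ be i.i.d.\ real random variables, and consider the polynomials
$$f_n(x)=\sum_{k=0}^{n-1}X_kx^k .$$
For symmetric random signs, \cite{SZ} showed that the upper envelope of $\max_{[-1,1]}|f_n|$ is almost surely $\sqrt{2n\log\log n}$, as for a random walk. They asked for the lower envelope, and the question was repeated by \cite{Er}. For the running maximum of the absolute value of a random walk, the answer is the law of \cite{Ch}, which holds under a second moment by \cite{JP}. Polynomials can be much smaller.

Near $x=\pm1$ the polynomial $f_n/\sqrt n$ is approximated by the smooth Gaussian process
$$Y(t)=\int_0^1e^{-ut}\,dB(u),\qquad t\ge0,$$
where $B$ is a Brownian motion. One is therefore led to the function
$$F(\eps)=\PP\Big(\sup_{t\ge0}|Y(t)|\le\eps\Big).$$
\cite{GLW} met this function while estimating the metric entropy of Laplace transforms of probability measures, and proved that $\log F(\eps)\asymp-|\log\eps|^3$. A family of related processes was treated by \cite{AGKLS}. The closest earlier work is that of \cite{LS}. For random signs they expressed the lower envelope through the inverse of $F$. They also proved that $\log F(\eps)\sim-\frac2{3\pi^2}|\log\eps|^3$, and deduced that almost surely
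$$\liminf_{n\to\infty}\frac{\log\big(\max_{[-1,1]}|f_n|/\sqrt n\big)}{(\log\log n)^{1/3}}=-\Big(\frac{3\pi^2}4\Big)^{1/3}.$$
As an explicit formula, this leaves a factor $\exp\{o((\log\log n)^{1/3})\}$ undetermined. Removing it requires $\log F(\eps)$ up to $o(|\log\eps|^2)$. At that precision the supremum norm cannot be exchanged for a Hilbert norm, and the shape of its unit ball enters.

It enters through a single number. Let $\cT_m$ be the space of real trigonometric polynomials of degree at most $m$, and let $v_m$ be the Lebesgue measure of
$$\Big\{\Big(p\big(\tfrac{2\pi j}{2m+1}\big)\Big)_{j=0}^{2m}:\ p\in\cT_m,\ \|p\|_\infty\le1\Big\}\subset\RR^{2m+1}.$$
Define
\begin{equation}\label{gamma}
\gamma=\frac1{2\pi e}\lim_{m\to\infty}v_m^{2/(2m+1)},\qquad \kappa=\frac2{\sqrt\gamma}.
\end{equation}
Lemma~\ref{exist} shows that the limit exists and is positive and finite. The number $\gamma$ is the entropy power of band-limited signals of amplitude at most one. It goes back to the study of the channel with a peak power limitation in \citet[Section 26]{Sh}, whose bounds read $2/(\pi e^3)\le\gamma\le2/(\pi e)$. No closed form is known. The numerical work of \cite{PS} suggests a value near $0.15$.

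We can now state the law of Chung type for random polynomials.

\begin{theorem}\label{lil}
Let the $X_k$ be i.i.d.\ with mean $0$ and variance $\sigma^2\in(0,\infty)$. Then almost surely
$$\liminf_{n\to\infty}\ \frac{\max_{[-1,1]}|f_n|}{\sqrt n\,\exp\big\{-(\frac{3\pi^2}{4}\log\log n)^{1/3}\big\}}=\frac{2\sigma}{\sqrt\gamma}.$$
The same holds on $[0,1]$ with $3\pi^2/2$ in place of $3\pi^2/4$.
\end{theorem}

Thus the constant in the problem of Salem and Zygmund and the constant in Shannon's problem determine each other. The analytic input is the following estimate.

\begin{theorem}\label{ball}
As $\eps\to0$, with $L=|\log\eps|$,
$$\log F(\eps)=-\frac2{3\pi^2}\log^3\frac\kappa\eps+O\big(L^{3/2}\log^2L\big).$$
\end{theorem}

For random signs, the same formula describes the lower tail of $\max_{[0,1]}|f_n|$ all the way down to its least possible value $|f_n(0)|=1$. This range includes levels far below the error of a strong approximation by Brownian motion.

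\begin{theorem}\label{count}
Let the $X_k$ be independent symmetric signs, let $n$ be even, and let $1\le M\le\sqrt n/3$. With $L=\log(\sqrt n/M)$ and an absolute implied constant,
$$\log\PP\Big(\max_{[0,1]}|f_n|\le M\Big)=-\frac2{3\pi^2}\log^3\frac{\kappa\sqrt n}M+O\big(L^{2-1/28}\big).$$
In particular, for even $n$, the number of polynomials of degree $n-1$ with coefficients $\pm1$ that are bounded in absolute value by $1$ on $[0,1]$ is
$$2^n\exp\Big\{-\frac1{12\pi^2}\log^3\frac{4n}\gamma+o(\log^2n)\Big\}.$$
\end{theorem}

\cite{GLW} bounded $F(\eps)$ by a volume divided by the square root of a covariance determinant. We use the same quotient, on a subspace where it is accurate in both directions. Section 2 evaluates the determinant by solving a prediction problem, and Section 3 evaluates the volume by cutting the subspace into spaces of trigonometric polynomials. The two are combined in Section 4. Theorems~\ref{lil} and \ref{count} are proved in Sections 5 and 6.

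Throughout, $C$ denotes constants that may change from line to line, and $\widehat g(\omega)=\int e^{i\omega s}g(s)\,ds$. We often use the inequality of \cite{An}: a translation does not increase the centered Gaussian measure of a symmetric convex set.

\section{Determinant Estimate}
For $\xi\in L^2(0,\infty)$ put
$$T\xi(s)=\int_0^\infty\exp(-e^{s-r})\,e^{-r/2}\xi(r)\,dr,\qquad s\in\RR.$$
The substitution $u=e^{-r}$ shows that $T$ applied to white noise has the law of $Y(e^s)$. On functions $y$ with $y'\in L^2(\RR)$ and $y(+\infty)=0$ we use the Hilbert norm
$$\|y\|_*^2=\frac1{2\pi}\int\frac{|\widehat{y'}(\omega)|^2}{1+\omega^2}\,d\omega .$$
Let $\eta(r)=e^{-r/2}\xi(r)1_{r>0}$. Then
\begin{equation}\label{fourier}
\widehat{(T\xi)'}(\omega)=-\Gamma(1+i\omega)\widehat\eta(\omega),\qquad|\Gamma(1+i\omega)|^2=\frac{\pi\omega}{\sinh\pi\omega},
\end{equation}
and so
$$\|T\xi\|_*^2=\frac1{2\pi}\int\mu|\widehat\eta|^2,\qquad\mu(\omega)=\frac{\pi\omega}{(1+\omega^2)\sinh\pi\omega}\le1 .$$
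Hence $A=T^*T$ has the kernel $e^{-(r+r')/2}\,\widehat\mu(r-r')/(2\pi)$. It is positive, injective and of trace class. Let $(e_i)$ be an orthonormal eigenbasis, with eigenvalues $1\ge\sigma_1^2\ge\sigma_2^2\ge\cdots$, and put
$$D(\ell)=\log\det(I+e^\ell A)=\sum_i\log(1+e^\ell\sigma_i^2).$$
The function $\mu$ is even and decreases on $[0,\infty)$. For $\ell>0$ define $K=K(\ell)>0$ by $\mu(K)=e^{-\ell}$. As $\ell\to\infty$,
\begin{equation}\label{K}
\pi K+\log K=\ell+\log2\pi+O(K^{-2}),\qquad\frac{d\ell}{dK}=\pi+\frac1K+O(K^{-3}).
\end{equation}

\begin{proposition}\label{det}
As $\ell\to\infty$,
\begin{align}
D'(\ell)&=\frac{K^2}2+\frac{1+\log2}{\pi}K+O(K^{1/2}),\label{Dprime}\\
D(\ell)&=\frac\pi6K^3+\Big(\frac34+\frac{\log2}2\Big)K^2+O(K^{3/2}).\label{D}
\end{align}
\end{proposition}

The proof adapts the outer function method of classical prediction theory. The term $\log2$ is a boundary effect of the kind found in the strong Szeg\H{o} theorem.

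\begin{proof}
By \eqref{K}, \eqref{D} follows from \eqref{Dprime} by integration.

Let $a(r,r')$ be the kernel of $e^\ell A$, and let $a_0=a(\cdot,0)$. The compression of $e^\ell A$ to $L^2(x,\infty)$ is a translate of $e^{\ell-x}A$. Taking the Schur complement of this block gives, as $x\downarrow0$,
$$D(\ell)-D(\ell-x)=x\big\{a(0,0)-\langle a_0,(I+e^\ell A)^{-1}a_0\rangle\big\}+o(x).$$
The expression in braces is the minimum of $a(0,0)-2\langle a_0,h\rangle+\langle h,(I+e^\ell A)h\rangle$ over real $h\in L^2(0,\infty)$. With $V=\ell+\log\mu$, this says that
\begin{equation}\label{var}
2\pi D'(\ell)=\min_h\mathcal J(h),\qquad
\mathcal J(h)=\int e^{V(x)}\big|1-\widehat h(x+\tfrac i2)\big|^2dx+\int|\widehat h(x)|^2dx .
\end{equation}

We record some properties of $V$. It is positive exactly inside $J=[-K,K]$, where $V(x)\asymp K-|x|$, and $\int_{J^c}e^V=O(1)$. Its derivative is bounded and of bounded variation. Also
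$$V(x)=\pi(K-|x|)+\log(K/|x|)+r_0(x)+O(K^{-2})$$
with a fixed integrable function $r_0$. Put
$$\beta(x)=\frac1{2\pi}\Big(\frac1{1+K-x}+\frac1{1+K+x}\Big),\qquad x\in J.$$
Since $\int_J(K-|x|)/(K-x)\,dx=2K\log2$, we obtain
\begin{equation}\label{main}
\int_JV(1+\beta)=\pi K^2+2(1+\log2)K+O(\log K).
\end{equation}
It remains to show that the minimum in \eqref{var} equals \eqref{main} up to $O(K^{1/2})$. We write $P_t$ both for the Poisson kernel $t/(\pi(x^2+t^2))$ and for convolution with it, and set $P=P_{1/2}$.

\medskip\noindent\emph{Upper bound.}
Let $W=V_+$ and $U=(2W-PW)_+$, so that $U$ is even and supported in $J$. In the upper half-plane put
$$G(z)=\frac1{2\pi i}\int\frac{U(x)}{x-z}\,dx .$$
Then $G$ belongs to the Hardy space $H^2$, and $2\operatorname{Re}G(x+it)=P_tU(x)\ge0$. Hence $|1-e^{-G}|\le|G|$, and $1-e^{-G}=\widehat h$ for a real $h\in L^2(0,\infty)$. Moreover $|\widehat h-G|\le|G|^2/2$, so $\widehat h-G$ belongs to $H^1$ and has integral zero. On the real line $|\widehat h|^2=e^{-U}-1+2\operatorname{Re}\widehat h$. Therefore
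$$\mathcal J(h)=\int e^{V-PU}+\int(e^{-U}-1)+\int U .$$

Let $Q=\int_0^{1/2}P_t\,dt\in L^1\cap L^2$. Taking Fourier transforms gives $(I-P)^2W=-Q*Q*W''$. The measure $W''$ has total variation $O(1)$, so $(I-P)^2W$ is $O(1)$ in both $L^1$ and $L^\infty$. Since $PU\ge W-(I-P)^2W$ and $PU\geq0$, the first integral is at most $2K+O(1)$.

Next, $|W-PW|\le C\log K$, because $W$ is Lipschitz and $O(K)$. Thus $2W-PW\ge C^{-1}(K-|x|)-C\log K$ on $J$. It follows that the second integral is $-2K+O(\log K)$, and that
$$\int U=\int_J(2W-PW)+O(\log^2K)=\int_JV\,(2-P1_J)+O(\log^2K).$$
On $J$ we have $1-P1_J=\beta+O((1+K-|x|)^{-2})$. Hence $\mathcal J(h)$ is at most \eqref{main} plus $O(\log^2K)$.

\medskip\noindent\emph{Lower bound.}
We first construct a function $\rho\ge0$, supported in $J$, such that
\begin{equation}\label{rho}
\rho=1+\beta+O\big((1+K-|x|)^{-3/2}\big)\ \text{ on }J,\qquad P_t\rho+P_{1-t}\rho\le2\quad(0<t<1).
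\end{equation}
Let $\nu_0=\nu=1$ on $(-\infty,0)$. For $x\ge0$ let
$$\nu_0(x)=-\frac1{2\pi(1+x)},\qquad\nu(x)=\min\big\{1,\ \nu_0(x)+C_1(1+x)^{-3/2}\big\}.$$
Write $\bar P=(P_t+P_{1-t})/2$. For $x<0$ we have $\bar P\nu\ge\bar P\nu_0\ge\frac12-\frac1{4\pi}>0$. For $x\ge2$, uniformly in $0<t<1$,
$$P_t\nu_0(x)=\frac t{\pi x}-\frac1{2\pi x}+O(x^{-2}\log x).$$
Thus $\bar P\nu_0(x)\ge-\min\{\frac1{2\pi},C(1+x)^{-3/2}\}$ for all $x\ge0$. The kernel $\bar P$ gives mass at least $1/4$ to $[0,1]$, so for $x\ge0$
$$\bar P(\nu-\nu_0)(x)\ge\tfrac14\min\{1,C_1(2+x)^{-3/2}\}.$$
Fixing a large $C_1$, we get $\bar P\nu\ge0$ on $\RR$. For large $K$ we have $\nu\le0$ on $[K,\infty)$, so the function $1-\nu(K-x)-\nu(K+x)$ is nonnegative on $\RR$. Its restriction to $J$ is the required $\rho$.

By density, it suffices to consider $h\in C_c^\infty(0,\infty)$. Then $\widehat h(z)=O(|z|^{-2})$ in the closed upper half-plane, and $\int\widehat h=0$. Let $u=\log|1-\widehat h|^2$, so that $\int|\widehat h|^2=\int(e^u-1)$. Let $z_j=x_j+ib_j$ be the finitely many zeros of $1-\widehat h$ with $b_j>0$. The Poisson--Jensen formula reads
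$$u(z)=P_tu(x)-2\sum_j\log\Big|\frac{z-\bar z_j}{z-z_j}\Big|,\qquad z=x+it .$$
Multiplying by $t$ and letting $t\to\infty$ gives $\int u=4\pi\sum b_j$. Furthermore,
$$\int\rho(x)\log\Big|\frac{x+i/2-\bar z_j}{x+i/2-z_j}\Big|\,dx=\pi\int_{|b_j-1/2|}^{b_j+1/2}P_t\rho(x_j)\,dt\le2\pi b_j .$$
For $b_j\le1/2$ the inequality is immediate from \eqref{rho}. For $b_j>1/2$ the $t$-integral equals $P_{b_j-1/2}\int_0^1P_t\rho\,dt\le1$. Consequently, with $q=1-P\rho\in[0,1]$,
$$\int\rho(x)\,u(x+\tfrac i2)\,dx\ge-\int qu .$$
Now apply $e^y\ge\rho y+\rho-\rho\log\rho$ to the first integral in \eqref{var}, and $e^u-1\ge qu-(1-q)$ to the second. Since $\int(1-q)=\int\rho$, the result is
$$\mathcal J(h)\ge\int\rho V-\int\rho\log\rho .$$
By \eqref{rho}, the right side equals \eqref{main} up to $O(K^{1/2})$.
\end{proof}

Each index $i$ with $-\log\sigma_i^2\in[\ell,\ell+1]$ contributes at least a fixed positive amount to $D'(\ell+1)-D'(\ell)$. Thus \eqref{Dprime} gives
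\begin{equation}\label{window}
\#\{i:\ \ell\le-\log\sigma_i^2\le\ell+1\}\le C(1+\ell),\qquad\ell\ge0 .
\end{equation}
From now until the end of Section 4 we set
$$L=|\log\eps|,\qquad K=K(2L)\asymp L,\qquad N=\#\{i:\sigma_i\ge L\eps\},$$
and $\cF=\operatorname{span}\{Te_1,\dots,Te_N\}$. Comparing term by term with the series for $D'(2L)$ and $D(2L)$, and using \eqref{window}, we find
\begin{equation}\label{N}
N=\frac{K^2}2+O(L\log L),\qquad\sum_{i\le N}\log\frac{\sigma_i}\eps=\frac12D(2L)+O(L\log^2L).
\end{equation}

\section{Volume Estimate}
For a finite-dimensional space $E$ of bounded functions with a given Euclidean norm, write
$$\lv(E)=\log\vol\{y\in E:\|y\|_\infty\le1\}.$$
This quantity changes little when a few dimensions are removed.

\begin{lemma}\label{section}
Let $\Lambda\ge2$ and $\dim X\le\Lambda$, and suppose that the ratio of the Euclidean and supremum norms on $X$ lies in $[\Lambda^{-1},\Lambda]$. Let $\iota:E\to X$ be a linear map that changes each of the two norms by a factor in $[1-\Lambda^{-1},1+\Lambda^{-1}]$. If $k=\dim X-\dim E$, then
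$$|\lv(X)-\lv(E)|\le C(k+1)\log\Lambda .$$
\end{lemma}

\begin{proof}
Clearly $\lv(\iota E)=\lv(E)+O(1)$. Let $\mathcal B$ be the unit ball of the supremum norm in $X$, and let $\mathcal B'$ be its orthogonal projection on $(\iota E)^\perp$. Then
$$\binom{\dim X}{k}^{-1}\le\frac{\vol\mathcal B}{\vol(\mathcal B\cap\iota E)\,\vol\mathcal B'}\le1 .$$
The left inequality is due to \cite{RS}. The right one holds because the central section of a symmetric convex body is the largest among its parallel sections. Finally, $\mathcal B'$ lies between the $k$-dimensional balls of radii $\Lambda^{-1}$ and $\Lambda$.
\end{proof}

Let $\cT_{m,k}$ consist of the functions $p\,1_{[0,2\pi]}$, where $p\in\cT_m$ vanishes to order at least $k$ at $0$. A sum $q$ of translates of such functions to non-overlapping intervals has $k$ derivatives in $L^2$, and $\|q^{(k)}\|_2\le m^k\|q\|_2$. Let $\widetilde q$ be obtained from $q$ by a Fourier multiplier that is bounded by $1$ and vanishes on $[-\Omega,\Omega]$, where $\Omega\geq1$. By Plancherel's theorem and the Cauchy--Schwarz inequality,
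\begin{equation}\label{leak}
\|\widetilde q\|_2+\|\widetilde q\|_\infty\le C\sqrt\Omega\,(m/\Omega)^k\|q\|_2 .
\end{equation}
This holds both on the line and on a circle of length at least $2\pi$.

\begin{lemma}\label{exist}
The numbers $\alpha_m=(2m+1)^{-1}\log v_m$ have a finite limit $\alpha=\frac12\log(2\pi e\gamma)$, and $\alpha_m=\alpha+O(m^{-1/2}\log^2m)$.
\end{lemma}

\begin{proof}
All Euclidean norms in this proof are $L^2$ norms. Parseval's identity gives
\begin{equation}\label{lvT}
\lv(\cT_m)=(2m+1)\Big(\alpha_m+\frac12\log\frac{2\pi}{2m+1}\Big).
\end{equation}
The two norms on $\cT_m$ are equivalent within a factor $C\sqrt m$, so $\alpha_m=O(\log m)$.

Let $m$ be large and $m^2\le M\le m^4$. Put $k=\lceil\sqrt m\log m\rceil$ and $r=\lfloor M/(m+k)\rfloor$. On a circle of length $2\pi r$, let $X$ be the space of trigonometric polynomials of degree at most $M$, and let $E$ be the direct sum of $r$ consecutive translates of $\cT_{m,k}$. The unit ball of the supremum norm in $E$ is an orthogonal product, so $\lv(E)=r\lv(\cT_{m,k})$.

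Let $\iota:E\to X$ be truncation of the Fourier series. By \eqref{leak} with $\Omega=m+k\le M/r$, it satisfies the hypothesis of Lemma~\ref{section} with $\Lambda=m^5$. The codimension is $O(rk)$. Applying the lemma to $\iota$, and also to the inclusion of $\cT_{m,k}$ in $\cT_m$, we get
$$(2M+1)\Big(\alpha_M+\frac12\log\frac{2\pi r}{2M+1}\Big)=\lv(X)=r\lv(\cT_m)+O(rk\log m).$$
Since $2M+1=r(2m+1)(1+O(k/m))$, it follows that $|\alpha_M-\alpha_m|\le Cm^{-1/2}\log^2m$. Iterating along $m,m^2,m^4,\dots$ extends this bound to all $M\ge m^2$.
\end{proof}

We next compare the two norms on the range of $T$.

\begin{lemma}\label{norms}
If $y=T\xi$ and $x\ge1$, then
$$\|y\|_\infty\le Cx^{3/2}\|y\|_*+Ce^{-x}\|\xi\|_2,\qquad\|y\|_*\le Cx^{1/2}\|y\|_\infty+Ce^{-x}\|\xi\|_2 .$$
\end{lemma}

\begin{proof}
Let $\|\xi\|_2=1$. The Cauchy--Schwarz inequality gives $|y'(s)|\le e^{-|s|/2}$. Splitting at $|s|=2x$, we get $\|y\|_\infty\le\|y'\|_1\le2\sqrt x\|y'\|_2+4e^{-x}$. By \eqref{fourier}, $\|y'\|_2^2\le(1+x^2)\|y\|_*^2+\pi x/\sinh\pi x$. This proves the first inequality.

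For the second, $\|y\|_*$ is the $L^2$ norm of $\int_0^\infty e^{-v}y'(s-v)\,dv$. This function is bounded by $2e^{-|s|/2}$ and, after integration by parts, by $2\|y\|_\infty$. Split again at $|s|=2x$.
\end{proof}

Taking $x=2L$, and then $x=1+|\log\sigma_i|$, we obtain
\begin{gather}
C^{-1}L^{-1/2}\|y\|_*\le\|y\|_\infty\le CL^{3/2}\|y\|_*\qquad(y\in\cF),\label{equiv}\\
\|Te_i\|_\infty\le C\sigma_i(1+|\log\sigma_i|)^{3/2}.\label{eigen}
\end{gather}

The idea of the next proof is that, near a point $s\in[0,\pi K]$, the space $\cF$ resembles the functions with spectrum in $[-(K-s/\pi),K-s/\pi]$.

\begin{proposition}\label{volume}
With the Euclidean norm $\|\cdot\|_*$,
$$\lv(\cF)=\frac{K^2}4\log\frac{2\pi^2e\gamma}K+\frac{K^2}8+O(K^{3/2}\log^2K).$$
\end{proposition}

\begin{proof}
Put $k=\lceil\sqrt K\log K\rceil$ and $m_j=\lfloor K\rfloor-2j-3k$. For integers $j\ge\sqrt K$ with $m_j\ge k$, let $E_j$ be the translate of $\cT_{m_j,k}$ to $[2\pi j,2\pi(j+1)]$. Let $E=\bigoplus E_j$. The functions in $E$ are supported in $[0,\pi K]$, and $\dim E=K^2/2+O(Kk)$.

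With the $L^2$ norm, Lemmas~\ref{section} and \ref{exist} and \eqref{lvT} give
$$\lv(E)=\sum_j\lv(E_j)=\int_0^Kx\Big(\alpha+\frac12\log\frac\pi x\Big)dx+O(Kk\log K).$$
The integral is the main term of the proposition.

For $q\in E$, the form $\|q\|_2^2-\|q\|_*^2$ has the kernel $\frac12e^{-|s-s'|}$, so it is nonnegative with trace $O(K)$. Since $|\widehat q|^2\le\pi K\|q\|_2^2$, at most half of the mass of $|\widehat q|^2$ lies in $|\omega|\le1/(2K)$. Hence
\begin{equation}\label{Enorm}
\|q\|_2\le CK\min\{\|q\|_*,\|q\|_\infty\},\qquad q\in E .
\end{equation}
It follows that replacing $\|\cdot\|_2$ by $\|\cdot\|_*$ changes $\lv(E)$ by $O(K\log K)$.

Call a quantity negligible if it is $O(K^{-p})$ for every $p$. In view of Lemma~\ref{section}, \eqref{N}, \eqref{equiv} and \eqref{Enorm}, it remains to find a linear map $\iota:E\to\cF$ such that $\|\iota q-q\|_\infty+\|\iota q-q\|_*$ is negligible when $\|q\|_2=1$. There are $O(K)$ blocks, so we may assume that $q\in E_j$.

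Let $\Omega=m_j+2k$, and let $\chi$ be the convolution of $1_{[-\Omega,\Omega]}$ with the standard normal density. It is entire, and
$$|\chi(\omega+ib)|\le\exp\big\{b^2/2-(|\omega|-\Omega)_+^2/2\big\}.$$
Define $q_1$ by $\widehat{q_1}=\chi\widehat q$. We have $1-\chi\le e^{-k^2/2}$ for $|\omega|\le m_j+k$, and $(m_j/(m_j+k))^k\le e^{-\log^2K}$. By \eqref{leak}, $q_1-q$ is negligible in both norms.

Define the real function $\eta$ on $\RR$ by $\widehat\eta(z)=-\widehat{q'}(z)\chi(z)/\Gamma(1+iz)$. Shifting the line of integration, we have for real $b$
$$\|e^{-br}\eta\|_2\le\|e^{-bs}q'\|_2\ \sup_\omega\frac{|\chi(\omega+ib)|}{|\Gamma(1-b+i\omega)|}.$$
For $b=-1/2$ we use $|\Gamma(3/2+i\omega)|^{-1}\le2e^{\pi|\omega|/2}$ and $\pi K\le2L$. They show that $\xi=e^{r/2}\eta1_{r>0}$ satisfies
$$\|\xi\|_2\le CKe^{\pi j+\pi\Omega/2}\le e^{L-k}.$$
For $b=\lceil\sqrt K\rceil$ the functional equation gives
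$$|\Gamma(1-b+i\omega)|^{-1}\le(b+|\omega|)^be^{\pi|\omega|/2}\le b^be^{3|\omega|}.$$
Since $j\ge\sqrt K$, we get
$$\|e^{-br}\eta\|_2\le CKb^b\exp\{-2\pi jb+b^2/2+3K\}\le e^{-K}.$$
So $\eta1_{r<0}$ is negligible in $L^1$ and in $L^2$. Now $q_1(s)=\int_\RR\exp(-e^{s-r})\eta(r)\,dr$, because both sides have the same derivative and vanish at $+\infty$. Hence $T\xi-q_1$ is negligible in both norms.

Finally, let $\Pi$ be the orthogonal projection on the span of $e_1,\dots,e_N$, and put $\iota q=T\Pi\xi$. Then $\|T\xi-\iota q\|_*\le L\eps\|\xi\|_2\le Le^{-k}$. By Lemma~\ref{norms} with $x=2L$, $\|T\xi-\iota q\|_\infty$ is negligible as well.
\end{proof}

\section{Small Deviation Estimate}
We now prove Theorem~\ref{ball}. Let $\zeta_i$ be independent standard normal variables. By \eqref{window} and \eqref{eigen}, the series $\sum\zeta_iTe_i(s)$ converges uniformly almost surely. It has the law of $Y(e^s)$. Write it as $y_1+y_2$, where $y_1\in\cF$ is the sum of the first $N$ terms. By Anderson's inequality and independence,
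$$\PP\big(\|y_1\|_\infty\le\eps-\eps/L\big)\,\PP\big(\|y_2\|_\infty\le\eps/L\big)\le F(\eps)\le\PP\big(\|y_1\|_\infty\le\eps\big).$$

There are $O(L\log L)$ indices with $L^{-5}\eps\le\sigma_i<L\eps$. With probability $\exp\{-O(L\log^2L)\}$, all of them satisfy $|\zeta_i|\le L^{-5}$. By \eqref{eigen} they then contribute at most $\eps/(2L)$ to $\|y_2\|_\infty$. The remaining part of $y_2$ is independent of them and has expected supremum norm $O(\eps L^{-5/2})$. Therefore
$$\PP(\|y_2\|_\infty\le\eps/L)\ge\exp\{-CL\log^2L\}.$$

If $\|y_1\|_\infty\le\eps$, then \eqref{equiv} gives $\sum_{i\le N}\zeta_i^2\le\|y_1\|_*^2/(L\eps)^2\le1$ for small $\eps$. On this set the density of $y_1$ is thus within a factor $e^{1/2}$ of $\prod_{i\le N}(2\pi\sigma_i^2)^{-1/2}$. Since $(1-1/L)^N=e^{-O(L)}$, we arrive at
$$-\log F(\eps)=\sum_{i\le N}\log\frac{\sigma_i}\eps+\frac N2\log2\pi-\lv(\cF)+O(L\log^2L).$$
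Insert \eqref{N} and Propositions~\ref{det} and \ref{volume}. Up to $O(L^{3/2}\log^2L)$, the right side is
$$\frac\pi{12}K^3+\frac{K^2}4\log\frac{2K}{\pi\gamma}=\frac1{12\pi^2}\Big(\pi K+\log\frac{2K}{\pi\gamma}\Big)^3+O(K\log^2K).$$
By \eqref{K}, the expression in parentheses equals $2L+\log(4/\gamma)+O(K^{-2})$, which is $2\log(\kappa/\eps)+O(K^{-2})$. This proves Theorem~\ref{ball}.\qed

\section{The Lower Envelope}
The reduction to two independent copies of $Y$ is that of \cite{LS}. The additional steps below allow us to assume only a second moment.

Let $\|\cdot\|$ be the maximum norm on $[0,1]$, with $d=1$, or on $[-1,1]$, with $d=2$. Put
$$\lambda_n=\Big(\frac{3\pi^2}{2d}\log\log n\Big)^{1/3},\qquad b_n=\sqrt n\,e^{-\lambda_n}.$$
For fixed $c>0$, Theorem~\ref{ball} gives
\begin{equation}\label{critical}
F(c\kappa e^{-\lambda_n})^d=\frac1{\log n}\exp\Big\{\Big(\frac{2d}{\pi^2}\log c+o(1)\Big)\lambda_n^2\Big\}.
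\end{equation}

For a bounded function $S$ on $[0,n]$, define
$$\cL_nS(t)=e^{-nt}S(n)+t\int_0^ne^{-ut}S(u)\,du,\qquad t\ge0 .$$
Then $\|\cL_nS\|_\infty\le\|S\|_\infty$. With $S^\pm(u)=\sum_{k<u}(\pm1)^kX_k$, we have $f_n(\pm e^{-t})=\cL_nS^\pm(t)$. Also $\cL_nB(t)$ has the law of $\sqrt n\,Y(nt)$.

We use the following theorem of \cite{Sa}. Independent centered variables $\xi_k$ can be coupled with independent centered normal variables $\xi_k'$ of the same variances so that
$$\EE\max_j\Big|\sum_{k\le j}(\xi_k-\xi_k')\Big|^4\le C\sum_k\EE\xi_k^4 .$$
Apply it separately to the even and to the odd coefficients, and take the sum and the difference of the two resulting Brownian motions. For i.i.d.\ centered coefficients of variance $s^2$, this gives independent standard Brownian motions $B^+$ and $B^-$ with
\begin{equation}\label{couple}
\EE\sup_{u\le n}|S^\pm(u)-sB^\pm(u)|^4\le Cn\,\EE X_0^4 .
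\end{equation}

\begin{lemma}\label{fixed}
Under the assumptions of Theorem~\ref{lil}, let
$$p_n(c)=\PP(\|f_n\|\le c\kappa\sigma b_n),\qquad\delta(n)=\EE\min\{X_0^4/n,\sqrt n|X_0|\}.$$
For each positive $c\ne1$ there is $\beta>0$ such that, for large $n$,
\begin{align*}
p_n(c)&\le e^{-\beta\lambda_n^2}/\log n&&\text{if }c<1,\\
p_n(c)&\ge e^{\beta\lambda_n^2}/\log n-e^{5\lambda_n}\delta(n)&&\text{if }c>1.
\end{align*}
\end{lemma}

\begin{proof}
Let $c<1$. Call $X_k$ small if $|X_k|\le\tau$. Let $p$ be the probability of this event, and let $s^2$ be the conditional variance of $X_k$ on it. Choose $\tau$ so large that $s\sqrt p>c\sigma$. Let $\mathcal G$ be generated by the positions and values of the coefficients that are not small.

After centering, the successive small coefficients of even index form a bounded i.i.d.\ sequence, and so do those of odd index. The two sequences and $\mathcal G$ are independent. Couple the sequences with Brownian motions as above, independently of $\mathcal G$. Outside an event of probability $O(1/n)$, the number of small coefficients of each parity below $u$ is within $n^{2/3}$ of $pu/2$ for all $u\le n$, and the Brownian motions oscillate by less than $n^{2/5}$ on subintervals of $[0,n]$ of length $n^{2/3}$. Hence, outside an event of probability $O(n^{-3/5})$,
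$$S^\pm=s\sqrt p\,B^\pm+H^\pm+O(n^{2/5})\quad\text{on }[0,n].$$
Here $H^\pm$ are $\mathcal G$-measurable, and $B^+$, $B^-$ and $\mathcal G$ are independent. Anderson's inequality, applied conditionally on $\mathcal G$, gives $p_n(c)\le F(c'\kappa e^{-\lambda_n})^d+O(n^{-3/5})$ for some $c'<1$. Now use \eqref{critical}.

Let $c>c'>1$. We may assume that $\delta(n)\le e^{-5\lambda_n}$, since otherwise the claim is trivial. Replacing each $X_k$ by $X_k1_{|X_k|\le\sqrt n}$ changes $f_n$ with probability at most $\delta(n)$. Centering the new coefficients changes $\|f_n\|$ by at most $\sqrt n\,\delta(n)=o(b_n)$. The resulting coefficients have variance at most $\sigma^2$ and fourth moment at most $16n\delta(n)$. By \eqref{couple} and Markov's inequality,
$$p_n(c)\ge F(c'\kappa e^{-\lambda_n})^d-Ce^{4\lambda_n}\delta(n),$$
and \eqref{critical} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lil}]
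Let $c<c'<1$. Starting from a large $n_1$, define $n_{i+1}=n_i+\lceil n_ie^{-3\lambda_{n_i}}\rceil$. Stop at the first $n\in[n_i,n_{i+1}]$ with $\|f_n\|\le c\kappa\sigma b_n$, if there is one. By Kolmogorov's maximal inequality, with conditional probability at least $1/2$,
$$\|f_{n_{i+1}}-f_n\|\le4\sigma\sqrt{n_{i+1}-n_i}=o(b_{n_i}).$$
For large $i$, the probability of stopping is therefore at most $2p_{n_{i+1}}(c')$. The interval $[e^j,e^{j+1}]$ contains $\exp\{O((\log j)^{1/3})\}$ of the $n_i$. By Lemma~\ref{fixed}, their total contribution is at most $j^{-1}\exp\{-\beta'(\log j)^{2/3}\}$ for some $\beta'>0$ and all large $j$. This is summable, so $\liminf\|f_n\|/b_n\ge c\kappa\sigma$ almost surely.

Now let $c>1$. Starting from a large $N_1$, define $N_{j+1}=\lceil N_je^{3\lambda_{N_j}}\rceil$, and this time put $n_j=N_1+\dots+N_j\sim N_j$. The events
$$A_j=\Big\{\Big\|\sum_{n_{j-1}\le k<n_j}X_kx^k\Big\|\le c\kappa\sigma b_{N_j}\Big\}$$
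are independent, and $\PP(A_j)\ge p_{N_j}(c)$ because $|x|^{n_{j-1}}\le1$. Since $N_{j+1}\ge2N_j$, summing two geometric series gives $\sum_j\delta(N_j)\le C\sigma^2$.

For large $t$, put $\lambda=(\frac{3\pi^2}{2d}\log t)^{1/3}$. At least $t/(4\lambda)$ indices satisfy $t\le\log N_j\le2t$, and for them $\lambda_{N_j}=\lambda+o(1)$. By Lemma~\ref{fixed}, the sum of $\PP(A_j)$ over these indices is at least $e^{\beta\lambda^2/2}-Ce^{5\lambda}$, which tends to infinity. Thus infinitely many $A_j$ occur almost surely. The Hartman--Wintner law, applied to the even and to the odd coefficients, gives
$$\|f_{n_{j-1}}\|=O\big(\sqrt{n_{j-1}\log\log n_{j-1}}\big)=o(b_{n_j})\quad\text{almost surely}.$$
Hence $\liminf\|f_n\|/b_n\le c\kappa\sigma$. Letting $c\to1$ in both bounds completes the proof.
\end{proof}

\section{Counting Bounded Polynomials}
In this section the $X_k$ are symmetric signs, and $\|\cdot\|$ is the maximum norm on $[0,1]$. For bounded $M$ we replace coupling by a local limit theorem in growing dimension, proved by the saddle point method. Put
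$$F_{a,b}(M)=\PP\Big(\sup_{t\ge0}\Big|\int_a^be^{-ut}dB(u)\Big|\le M\Big).$$
By Anderson's inequality and independence, for $\delta>0$,
\begin{equation}\label{Fab}
F(M/\sqrt b)\le F_{a,b}(M)\le\frac{F((M+\delta)/\sqrt b)}{F(\delta/\sqrt a)} .
\end{equation}

\begin{lemma}\label{local}
Let $R$ be a sufficiently large integer. Let $a,b$ be even integers with $a\ge R^{14}$, $b\ge2a$ and $\log b\le R^{1/4}$, and put $f(x)=\sum_{a\le k<b}X_kx^k$. Let $R^{-1/2}\le M\le b$ and $M^\pm=(1\pm CR^{-1/2})M$, with a suitable absolute constant $C$. Then, for every nonrandom function $h$,
$$\PP(\|f\|\le M)\ge\frac{F_{a,b}(M^-)}{2b}-e^{-R/4},\qquad\PP(\|f+h\|\le M)\le b^2F_{a,b}(M^+)+e^{-R/4}.$$
\end{lemma}

\begin{proof}
\emph{Reduction to a grid.}
Let $s_1,\dots,s_R$ be equally spaced from $-3\log b$ to $0$, and put $t_j=e^{s_j}$ and $x_j=e^{-t_j}$. Suppose that $S$ vanishes on $[0,a]$ and $|S|\le b$. Then $U=\cL_bS$ satisfies $|U(t)|\le3be^{-a\operatorname{Re}t}$ for $|\arg t|\le1$, and $|U(t)-U(0)|\le2b^2t$ for $t\ge0$.

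For $y(s)=U(e^s)$, Cauchy's estimate gives $\|y^{(l)}\|_\infty\le3b\,l!$. We use the Landau--Kolmogorov inequality $\|y'\|_\infty\le2\|y\|_\infty^{1-1/l}\|y^{(l)}\|_\infty^{1/l}$ with $l=\lceil\log b\rceil$. It yields $\|y'\|_\infty\le C(\|y\|_\infty+1/b)\log b$. Consequently
\begin{equation}\label{grid}
\sup_{t\ge0}|U(t)|\le(1+CR^{-1/2})\max_j|U(t_j)|+1/R .
\end{equation}
This applies to $f(e^{-t})$. Outside an event of probability at most $e^{-R}$, it also applies to $U_B(t)=\int_a^be^{-ut}dB(u)$.

\medskip\noindent\emph{A local limit theorem.}
Let $\zeta_j$ be standard normal variables, independent of each other and of everything else, and put
$$Z=\big(f(1),\ f(x_1)+R^{-2}\zeta_1,\ \dots,\ f(x_R)+R^{-2}\zeta_R\big)\in2\ZZ\times\RR^R .$$
Let $p$ be its density with respect to counting measure times Lebesgue measure. Its covariance matrix $\Sigma$ is given by
$$\theta^\top\Sigma\theta=\sum_{a\le k<b}\phi_\theta(k)^2+R^{-4}\sum_{j\ge1}\theta_j^2,\qquad\phi_\theta(k)=\theta_0+\sum_{j\ge1}\theta_jx_j^k .$$
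Let $q$ be the $N(0,\Sigma)$ density. We claim that
\begin{equation}\label{llt}
q(z)\le p(z)\le3q(z)\qquad\text{if }z\in2\ZZ\times\RR^R,\quad z^\top\Sigma^{-1}z\le R^2 .
\end{equation}
The entire function
$$\Phi(\theta)=\exp\Big\{-i\theta^\top z-\tfrac12R^{-4}\sum_{j\ge1}\theta_j^2\Big\}\prod_k\cos\phi_\theta(k)$$
has period $\pi$ in $\theta_0$. With $\lambda=\Sigma^{-1}z$, Fourier inversion and a shift of contour give
$$p(z)=\frac2{(2\pi)^{R+1}}\int_{(\RR/\pi\ZZ)\times\RR^R}\Phi(\theta-i\lambda)\,d\theta .$$

Put $Q(\theta)=\sum_k\sin^2\phi_\theta(k)+R^{-4}\sum_{j\ge1}\theta_j^2$, and suppose that $Q(\theta)\le R^3$. Then $\sum_{j\ge1}|\theta_j|\le R^4$, so $|\phi_\theta(k+1)-\phi_\theta(k)|\le R^4/a$. If $|\sin\phi_\theta(k)|\ge R^{-2}$ for one $k$, then $|\sin\phi_\theta(k)|\ge R^{-2}/2$ for at least $aR^{-6}/2$ indices. This would give $Q(\theta)\ge R^4/8$, a contradiction. Thus $\phi_\theta$ stays near a single multiple of $\pi$, and $\theta$ has a unique representative in $\RR^{R+1}$ with $\max_k|\phi_\theta(k)|\le2R^{-2}$. Let $\mathcal D$ be the set of these representatives.

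The same argument without the sine shows that $\mathcal D$ contains the ellipsoid $\{\theta^\top\Sigma\theta\le R^3\}$, and in particular the point $\lambda$. On $\mathcal D$ we therefore have $\sum_k|\phi_\theta(k)-i\phi_\lambda(k)|^4=O(1/R)$, and hence
$$\Phi(\theta-i\lambda)=(1+O(1/R))\exp\big\{-\tfrac12\theta^\top\Sigma\theta-\tfrac12z^\top\Sigma^{-1}z\big\}.$$
So $\mathcal D$ contributes $(2+o(1))q(z)$, uniformly as $R\to\infty$.

Elsewhere we use $|\cos(u-iv)|^2=\cosh^2v-\sin^2u\le\exp\{v^2-\frac12\sin^2u\}$, valid for $|v|\le1/2$. It gives
$$|\Phi(\theta-i\lambda)|\le\exp\big\{-\tfrac12z^\top\Sigma^{-1}z-\tfrac14Q(\theta)\big\}.$$
The integral of $e^{-Q/4}$ over $\{Q>R^3\}$ is at most $e^{-R^3/8}(CR^2)^R$, while $\det\Sigma\le(2b)^{R+1}$. This region contributes $o(q(z))$, and \eqref{llt} follows.

Each coordinate of $\Sigma^{-1/2}Z$ is subgaussian with parameter $1$. So the set $\{z^\top\Sigma^{-1}z>R^2\}$ has probability at most $e^{-R/3}$. The same bound holds for the integral of $q$ over the part of this set in the hyperplane $z_0=0$.

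\medskip\noindent\emph{Comparison of the probabilities.}
Let $\widetilde Z\sim N(0,\Sigma)$ be defined like $Z$, with $B(k+1)-B(k)$ in place of $X_k$. Then $\widetilde Z_0=U_B(0)$, and $\widetilde Z_j-U_B(t_j)$ has variance at most $R^{-4}+C/a$. Outside events of probability at most $e^{-R}$, all the differences $\widetilde Z_j-U_B(t_j)$ and $Z_j-f(x_j)$ are at most $1/R$ in absolute value.

Put $H(r)=\int_{[-r,r]^R}q(0,w)\,dw$. By Anderson's inequality for the conditional law given $\widetilde Z_0$, this integral does not increase if we change $z_0=0$ to another value and translate the cube. Also $\theta^\top\Sigma\theta\ge R^{-5}/4$ when $\theta_0=1$: either $\sum_{j\geq1}|\theta_j|\ge1/2$, or $\phi_\theta\ge1/2$. The conditional variance of $\widetilde Z_0$ given the other coordinates is therefore at least $R^{-5}/4$. These two facts give
$$\frac1{2r}\,\PP\Big(\max_{j\ge0}|\widetilde Z_j|\le r\Big)\le H(r)\le R^3\,\PP\Big(\max_{j\ge1}|\widetilde Z_j|\le r\Big).$$
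On the other hand, \eqref{llt} gives, for every $w\in\RR^{R+1}$,
\begin{align*}
\PP\Big(\max_{j\ge0}|Z_j|\le r\Big)&\ge H(r)-e^{-R/3},\\
\PP\Big(\max_{j\ge0}|Z_j+w_j|\le r\Big)&\le3(r+1)H(r)+e^{-R/3}.
\end{align*}
For the first assertion of the lemma, combine the lower bounds with \eqref{grid} for $f$, taking $r=(1-C'R^{-1/2})M$ with a large constant $C'$. For the second, combine the upper bounds with \eqref{grid} for $U_B$, taking $r=M+1/R$ and $w=(h(1),h(x_1),\dots,h(x_R))$. Here we use $1/R\le R^{-1/2}M$ and $3(r+1)R^3\le b^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{count}]
Alternating signs show that the probability is positive, so we may assume that $n$ is large.

Suppose first that $M\ge\log^5n$. The theorem of \cite{KMT} gives a coupling with
$$\PP\Big(\sup_{u\le n}|S^+(u)-B(u)|>C\log n+x\Big)\le Ce^{-x/C},\qquad x>0.$$
Hence $\PP(\|f_n\|\le M)$ lies between the two values $F((M\pm\log^4n)/\sqrt n)$, up to an error $\exp\{-C^{-1}\log^4n\}$. Theorem~\ref{ball} gives the result.

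Now let $1\le M<\log^5n$, so that $L\asymp\log n$. Put $R=\lceil\log^4n\rceil$ and $a=2R^{14}$. For the upper bound, condition on the first $a$ signs. Apply Lemma~\ref{local} with $b=n$, and then \eqref{Fab} with $\delta=1/L$. Since $F(\delta/\sqrt a)=\exp\{-O(\log^3L)\}$, Theorem~\ref{ball} gives the required estimate.

For the lower bound, let $a_1\in[L,2L]$ be a power of two, and put $R_1=\lfloor L^{1/14}\rfloor$ and $\delta=R_1^{-1/2}$. Split $f_n=g_1+g_2+g_3$ according to the index ranges $[0,a_1)$, $[a_1,a)$ and $[a,n)$. Consider the three independent events
$$g_1(x)=\prod_{2^i<a_1}(1-x^{2^i}),\qquad\|g_2\|\le\delta,\qquad\|g_3\|\le M-2\delta .$$
The first prescribes the Thue--Morse signs. It has probability $2^{-a_1}$, and it implies $0\le g_1(x)\le1-x$ on $[0,1]$. The second has probability at least $\exp\{-C\log^3L\}$, by Lemma~\ref{local} with the parameters $(R_1,a_1,a)$ and by \eqref{Fab}. By the same lemma with $(R,a,n)$, the logarithm of the probability of the third is at least
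$$-\frac2{3\pi^2}\log^3\frac{\kappa\sqrt n}M-C\delta L^2 .$$

Suppose that all three events occur. If $1-x\le\delta$, then $|f_n(x)|\le\delta+\delta+(M-2\delta)=M$. If $1-x>\delta$, then $x^{a_1-1}\le e^{-\delta(a_1-1)}\le\delta$, and so
$$|f_n(x)|\le1-x+\frac{x^{a_1}}{1-x}\le1\le M .$$
Since $\delta L^2=O(L^{2-1/28})$, the theorem follows.
\end{proof}

\end{document}
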